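# On Batch Bayesian Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and for every number of batches, how many evaluations are needed to optimize an RKHS function to a fixed accuracy as the dimension grows. The result covers the squared exponential, Matérn and inner-product kernels, is attained in polynomial time, and gives the exact limit of the minimax average regret.

## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function from noisy evaluations, which are often run in parallel. Its frequentist theory assumes that the function has bounded norm in a reproducing kernel Hilbert space (RKHS), and bounds the regret through the maximum information gain $\gamma_T$ [1]. Following [2, 3], Chowdhury and Gopalan [4] proved such bounds for batch versions of the upper confidence bound rule and of Thompson sampling. They asked whether the dimension factor caused by discretization can be avoided, and how acquisition functions can be optimized with a guarantee.

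Much has been settled since. The batch size need only enter additively [5], and $O(\ln\ln T)$ batches give near-optimal regret [6, 7]. Lower bounds are known for the standard kernels [8, 9] and, in the form $\Omega(\sqrt{T\gamma_T/\ln T})$, for general ones [10]. Thompson sampling has an analysis without discretization [11], and a variant of it is minimax optimal for linear rewards, given an optimization oracle [12].

For nonlinear kernels, the matching bounds treat the dimension $d$ as a constant. In high-dimensional practice, one instead scales the lengthscale with the diameter of the domain [13] and has a budget far below $e^d$. When $T$ is polynomial in $d$, the standard kernels have $\gamma_T=\Theta(T)$, so the bounds above are no better than linear. This is also the regime in which a factor $d$ matters and acquisition functions cannot be maximized over a grid.

**Contributions.** We solve the minimax problem in this regime, on the cube, the ball, the hypercube and the sphere. The kernel determines explicit accuracy levels $\omega_0\ge\omega_1\ge\cdots$. For an accuracy strictly between $\omega_p$ and $\omega_{p-1}$, the optimal number of evaluations with $L$ rounds of feedback is
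$$\widetilde\Theta\big(d^{\,p+1/s_L}\big),\qquad s_L=1+(p-1)+\dots+(p-1)^{L-1}.$$

Polynomials of degree $p$ have about $d^p$ coefficients. The extra factor $d$ is therefore necessary for a fixed design, and feedback reduces it to exactly $d^{1/s_L}$. With $T=d^\alpha$ evaluations, for non-integer $\alpha>2$, the minimax average regret converges to $\omega_{\lfloor\alpha\rfloor}$ for every batch size $o(T)$. Our algorithm runs in polynomial time, uses no optimization oracle, and needs to know neither the kernel nor the norm bound.

**Closest earlier work.** The two extreme exponents are known for rewards with special structure. Lattimore and Hao [14] separated adaptive from non-adaptive designs by a factor $d$ in phase retrieval. Huang et al. [15] obtained the order $d^p$ for low-rank quadratics and orthogonally decomposable tensors by noisy power iteration. Rajaraman et al. [16] treated functions of one hidden direction. To our knowledge, the result for the whole RKHS ball, the limiting constants and the exponents for intermediate $L$ are new. Steps at integer powers of $d$ are familiar from kernel regression [17].

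Our upper bound draws on low-rank tensor approximation [18], higher-order orthogonal iteration [19] and CountSketch [20]. Sketches of growing width were used for BO in [21]. Our lower bound tracks correlations round by round, as in [16, 22], and controls them by the fingerprinting and score arguments of [23, 24].

## 2 Problem Statement

At step $t$ an algorithm picks $x_t\in D\subset\mathbb R^d$ and later receives $y_t=f(x_t)+\epsilon_t$. The noise is $R$-sub-Gaussian, conditionally on the past and on the algorithm's random choices so far.

An algorithm has **$L$ feedback rounds** if its evaluations form consecutive batches numbered $0,\dots,L$. The size and the points of each batch may depend only on internal randomness and on the rewards of earlier batches. The case $L=T$ is fully sequential. We also consider the model of [2, 4] with **batch size $M$**, in which the rewards up to step $t-M$ are available at step $t$.

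**Regret.** For a maximizer $x^\star$ of $f$, the simple and cumulative regrets are
$$r_T=f(x^\star)-\max_{t\le T}f(x_t),\qquad R_T=\sum_{t\le T}\big(f(x^\star)-f(x_t)\big).$$

**Regularity assumptions.** We assume $\|f\|_k\le B$. Let $|\cdot|$ be the Euclidean norm and let $\mathbb H=\{\pm d^{-1/2}\}^d$. There are two settings, and in both the kernel parameters do not depend on $d$.

- **Solid domains.** $D$ is the cube $\operatorname{conv}\mathbb H$ or the unit ball, and $k(x,x')=\mathbb E\,e^{-Z|x-x'|^2/2}$ for a random variable $Z\ge0$. This includes the squared exponential, Matérn and rational quadratic kernels. Put $\pi_q(z)=e^{-z}z^q/q!$ and $a_q=\mathbb E\,\pi_q(Z)$.
- **Boundary domains.** $D$ is $\mathbb H$ or the unit sphere, and $k(x,x')=\sum_{q\ge0}a_q\langle x,x'\rangle^q$ with $a_q\ge0$ and $\sum_q a_q=1$.

After a shift and a rescaling, the first setting includes $[0,1]^d$ with lengthscale proportional to $\sqrt d$. Define
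$$\omega_p=B\Big(\sum_{q>p}a_q\Big)^{1/2},\qquad s_0(p)=0,\quad s_l(p)=1+(p-1)s_{l-1}(p).$$

Limits are taken as $d\to\infty$, with $p$, $B$, $R$ and the kernel fixed. Constants $C$ and terms $o(1)$ may depend on these, but not on $f$ or $L$. The notation $\widetilde\Theta$ hides powers of $\ln d$.

## 3 Algorithms

Put $\Lambda=\lceil\ln d\rceil$, $K=\Lambda^{24}$ and $\zeta=\Lambda^{-2}$. For a tensor $G$ of order $q$, we write $G[v^1,\dots,v^q]$ for its multilinear form and $G[y^q]=G[y,\dots,y]$. Leaving one slot open gives a vector.

**Representing $f$ by tensors.** We use the radii $r\in\{1/\Lambda,2/\Lambda,\dots,1\}$ on solid domains, and only $r=1$ on boundary domains. In each case $r\mathbb H\subset D$.

For $y\in\operatorname{conv}\mathbb H$, let $X\in\mathbb H$ have independent coordinates with mean $y$. Then
$$\mathbb E f(rX)=\sum_{q=0}^dG_q[y^q]$$
for symmetric tensors $G_q$ whose entries with a repeated index vanish. One evaluation of $f$ gives a nearly unbiased estimate of $G_q[v^1,\dots,v^q]$. We call this estimate a *probe* (Lemma 3).

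**Sketches and masks.** A *sketch* of width $w$ is a $d\times w$ matrix whose $j$-th row is $\sigma_je_{c(j)}^\top$. The signs $\sigma_j$ and the *buckets* $c(j)\in[w]$ are independent and uniform. A *mask* is a diagonal matrix with entries in $\{0,1\}$.

**Subspace iteration.** Algorithm 1 finds the few directions on which $G_q$ essentially depends. Informally, once they are known in a sketch of width $w$, about $d^qw'/w^{q-1}$ probes reveal them in a sketch of width $w'$. Equalizing this cost over $L$ rounds gives the exponent $q+1/s_L(q)$. Masking a few coordinates keeps the probes inside the cube.

> **Algorithm 1: Subspace$(q,L)$ at radius $r$**
>
> Put $s=s_L(q)$, $\;w_l=\min\{d,\lceil Kd^{s_l(q)/s}\rceil\}$ and $N=\lceil\Lambda^{C_0}d^{q+1/s}\rceil$, where $C_0=C_0(q)$ is large.
>
> For each slot $i\in[q]$, draw a sketch $S_0^i$ of width $w_0$. Let $E_0^i=I$, and let $\mathcal P_0^i$ be the standard basis of $\mathbb R^{w_0}$.
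>
> **For** $l=1,\dots,L$, use one batch to do the following for all $i\in[q]$.
>
> 1. Draw a fresh sketch $S_l^i$ of width $w_l$. If $l=L$, take $S_l^i=I$ instead.
> 2. Let $W_l^i$ be the matrix with one column
> $$(E_{l-1}^iS_l^i)^\top G_q\big[(E_{l-1}^jS_{l-1}^j\phi^j)_{j\ne i},\,\cdot\,\big]$$
> for each choice of $\phi^j\in\mathcal P_{l-1}^j$, $j\ne i$.
> 3. Form an estimate $\widehat W_l^i$. For each column, average $N$ copies of $\xi$ times a probe with $E_{l-1}^iS_l^i\xi$ in the open slot. Here $\xi$ is drawn afresh, uniformly from $\{\pm1\}^{w_l}$.
> 4. If $l<L$, *trim* $\widehat W_l^i$ by zeroing its rows of norm above $K/\sqrt{w_l}$. Obtain $E_l^i$ from $E_{l-1}^i$ by also masking the coordinates in those buckets. Let $\mathcal P_l^i$ be the left singular vectors of the trimmed matrix with singular value above $\zeta$.
> 5. If $l=L$, put $E_L^i=E_{L-1}^i$. Let $\mathcal P_L^i$ be the top $\lceil\ln\Lambda\rceil$ left singular vectors of $\widehat W_L^i$, or all of them if there are fewer.
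>
> **Return** $V_q=\operatorname{span}\mathcal P_L^1$.

**Batch Subspace Iteration (BSI).** Let $h=1/(r\sqrt d)$ on the cube and hypercube, and $h=\Lambda/\sqrt d$ on the ball and sphere. Put
$$\mathcal C=\{y:\ |y|\le1,\ \|y\|_\infty\le h\}.$$
Then $d^{-1/2}\le h\le\Lambda d^{-1/2}$, and $ry\in D$ for every unit vector $y\in\mathcal C$.

> **Algorithm 2: BSI$(p,L)$**
>
> 1. If $p=1$, set $L=1$. Otherwise lower $L$ to the first $l$ with $s_l(p)\ge\Lambda$, if that is smaller. On the ball and sphere, rotate the coordinates uniformly at random.
> 2. In parallel for all radii, run Subspace$(p,L)$ and, for $1\le q<p$, Subspace$(q,1)$.
> 3. For each radius, let $P$ be the projection onto $V=V_1+\dots+V_p$. For each $c$ in a $1/(2\Lambda)$-net of the unit ball of $V$, find the point $v$ of least norm in $\mathcal C_c=\{y\in\mathcal C:|Py-c|\le1/\Lambda\}$, if this set is nonempty.
> 4. For each such $v$, draw $X\in\{\pm h\}^d$ with independent coordinates and mean $v$. Take a unit vector $y$ on the segment from $v$ to $X$, and make $ry$ a candidate.
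> 5. In the last batch, evaluate each candidate $d$ times. Return the candidate $\hat x$ with the largest average reward.

## 4 Regret Bounds

**Theorem 1 (Regret bound for BSI).** *Fix $p\ge1$. For all large $d$ and every $L\ge1$, BSI$(p,L)$ uses at most $L$ feedback rounds and*
$$T\le(\ln d)^{C}\,d^{\,p+1/s_L(p)}$$
*evaluations. It can be implemented in time polynomial in $d$. For every $f$ with $\|f\|_k\le B$,*
$$\mathbb E\,r_T\le\mathbb E\big[f(x^\star)-f(\hat x)\big]\le\omega_p+o(1).$$

**Theorem 2 (Lower bound for all algorithms).** *Fix $p\ge1$ and $\varepsilon<\omega_{p-1}$, and let the noise be independent $\mathcal N(0,R^2)$ with $R>0$. There is $c>0$ such that the following holds for all large $d$ and every $L\ge1$. Any algorithm with $L$ feedback rounds and*
$$T\le c\,(\ln d)^{-p}\,d^{\,p+1/s_L(p)}$$
*evaluations has $\mathbb E\,r_T>\varepsilon$ for some $f$ with $\|f\|_k\le B$.*

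Let $T_L(\varepsilon)$ be the least budget with which an algorithm with $L$ feedback rounds can guarantee $\mathbb E\,r_T\le\varepsilon$.

**Corollary 1 (Evaluations against rounds).** *Let $R>0$ and $\omega_p<\varepsilon<\omega_{p-1}$. Uniformly in $L$,*
$$T_L(\varepsilon)=\widetilde\Theta\big(d^{\,p+1/s_L(p)}\big).$$
*To match sequential algorithms up to logarithmic factors, the necessary and sufficient number of feedback rounds is $1$ for $p=1$, $\;\Theta(\ln d/\ln\ln d)$ for $p=2$, and $(1+o(1))\ln\ln d/\ln(p-1)$ for $p\ge3$.*

**Corollary 2 (Exact minimax average regret).** *Let $R>0$ and $T=\lfloor d^\alpha\rfloor$, and let the batch size satisfy $1\le M=o(T)$. Then*
$$\lim_{d\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\|f\|_k\le B}\frac{\mathbb ER_T}{T}=\begin{cases}\omega_0,&0<\alpha<2,\\ \omega_{\lfloor\alpha\rfloor},&\alpha>2,\ \alpha\notin\mathbb N.\end{cases}$$

Both corollaries hold for Gaussian noise, and also in the worst case over $R$-sub-Gaussian noise.

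***Remark.*** The information gain does not detect these transitions. Suppose that $a_q>0$ for some $q>3\alpha$. With high probability, $d^\alpha$ random points of $\mathbb H$ have pairwise inner products at most $d^{-1/3}$ in absolute value. Their kernel matrix then dominates $(a_q-o(1))I$, so $\gamma_T=\Theta(T)$.

## 5 Examples

**1. Exponents.** The optimal power of $d$ is as follows.

| Accuracy | $L=1$ | $L=2$ | $L=3$ | Sequential |
|---|---|---|---|---|
| $(\omega_1,\omega_0)$ | 2 | 2 | 2 | 2 |
| $(\omega_2,\omega_1)$ | 3 | 5/2 | 7/3 | 2 |
| $(\omega_3,\omega_2)$ | 4 | 10/3 | 22/7 | 3 |
| $(\omega_4,\omega_3)$ | 5 | 17/4 | 53/13 | 4 |

**2. Squared exponential kernel.** Here $Z$ is constant, so $\omega_p^2/B^2$ is a Poisson tail. For $Z=1$, the values of $\omega_p/B$ for $p=0,\dots,4$ are about $0.80,\ 0.51,\ 0.28,\ 0.14,\ 0.06$. As $\varepsilon\to0$, the optimal power of $d$ is $(2+o(1))\ln(B/\varepsilon)/\ln\ln(B/\varepsilon)$.

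**3. Matérn kernel.** With smoothness $\nu$, the variable $1/Z$ is Gamma distributed with shape $\nu$. Hence $\omega_p\asymp Bp^{-\nu/2}$, and the optimal power of $d$ is $\Theta((B/\varepsilon)^{2/\nu})$.

**Challenges and future work.** The results concern a fixed accuracy as $d\to\infty$. Accuracies that shrink polynomially in $d$ remain open, as do the integer values $\alpha\ge2$ in Corollary 2. The powers of $\ln d$ in BSI are large, and we make no claim about its practical performance. We address the two questions of [4] for the minimax problem and do not analyze the algorithms of that paper.

# Appendix

## A Relevant Definitions and Results

Throughout, $d$ is large and $\mathbb B$ is the Euclidean unit ball of the appropriate dimension. For a tensor $X$, let $\|X\|_F$ be its Frobenius norm and let
$$\|X\|_{\rm inj}=\sup_{v^i\in\mathbb B}X[v^1,\dots,v^q]\le\|X\|_F.$$
Composing a slot with a contraction increases neither norm. The *unfolding* of $X$ along a slot is the matrix whose rows are indexed by that slot. Fix one of the radii $r$. All bounds below are uniform in $r$.

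**Lemma 1 (Power series).** *There are probability weights $b_n$, stochastically dominated by $(a_n)$, and symmetric tensors $A_n$ with $\sum_n\|A_n\|_F^2/b_n\le B^2$, such that $F(y)=\sum_nA_n[y^n]$ equals $f(ry)$ whenever $|y|=1$ and $ry\in D$. Here $A_n=0$ if $b_n=0$. Moreover,*
$$\sum_n\|A_n\|_F\le B,\qquad\sum_{n>q}\|A_n\|_F\le\omega_q.\tag{1}$$

**Proof.** For such points, $k(ry,ry')=\sum_nb_n\langle y,y'\rangle^n$. On boundary domains $b_n=a_n$. On solid domains $b_n=\mathbb E\,\pi_n(Zr^2)$, and Poisson laws increase stochastically with their mean.

Restriction to a subset does not increase the RKHS norm. The restricted kernel has feature map $(\sqrt{b_n}\,y^{\otimes n})_n$, which gives the expansion. Cauchy–Schwarz gives (1). ∎

**Lemma 2 (The hypercube determines the low degrees).** *For all $n$ and all $y\in\operatorname{conv}\mathbb H$, we have $|G_n[y^n]|\le B$. For fixed $q$,*
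$$\|G_q\|_F\le2B,\qquad\sup_{y\in\mathcal C}\big|G_q[y^q]-A_q[y^q]\big|=o(1).$$

**Proof.** For $I\subset[d]$, let $\widehat F(I)$ be the Fourier coefficient of $F$ on $\mathbb H$ for the character $\prod_{j\in I}(\sqrt d\,y_j)$. If $|I|=q$, the entry of $G_q$ at any ordering of $I$ is $d^{q/2}\widehat F(I)/q!$.

For a word $\mathbf j\in[d]^n$, let $\operatorname{odd}(\mathbf j)$ be its set of letters of odd multiplicity. Then
$$\widehat F(I)=\sum_nd^{-n/2}\sum_{\mathbf j\in[d]^n:\ \operatorname{odd}(\mathbf j)=I}A_n(\mathbf j).$$
Draw a random word with uniform letters and with length $n$ chosen with probability $b_n$. By Cauchy–Schwarz,
$$\widehat F(I)^2\le\mathbb P[\operatorname{odd}=I]\ \sum_n\sum_{\operatorname{odd}(\mathbf j)=I}A_n(\mathbf j)^2/b_n.$$
By symmetry, the probability is at most $\binom dq^{-1}$. Hence $\sum_{|I|=q}\widehat F(I)^2\le B^2\binom dq^{-1}$, and so $\sum_{|I|=q}|\widehat F(I)|\le B$ for every $q$. This proves the first claim.

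The words without a repeated letter contribute exactly $A_q'$ to $G_q$, where $A_q'$ is $A_q$ with its repeated-index entries set to zero. The remaining words have probability at most $\delta_d=\sum_na_n\min\{1,n^2/d\}=o(1)$. Applying the same inequality to them alone gives
$$\|G_q-A_q'\|_F^2\le\frac{d^q}{q!\binom dq}B^2\delta_d=o(1).$$
Finally, for $y\in\mathcal C$ the repeated-index part of $y^{\otimes q}$ has squared norm at most $q^2\sum_jy_j^4\le q^2h^2=o(1)$. ∎

**Lemma 3 (Probes).** *Fix $q\ge1$. Let $\|v^i\|_\infty\le h_i$ with $h_i>0$, and put $H=\prod_i(\sqrt d\,h_i)$. One evaluation of $f$ gives an estimate of $G_q[v^1,\dots,v^q]$ with bias at most $e^{-\Lambda^2/2}H$ and root mean square at most $\Lambda^{C}H$, where $C$ depends only on $q$.*

**Proof.** By homogeneity, assume $h_i=1/(q\sqrt d)$. Put $m=\Lambda^2$, and let $\mathsf T_n$ be the Chebyshev polynomials. Let $t_0,\dots,t_m\in[-\frac12,\frac12]$ be the roots of $\mathsf T_{m+1}(2t)$. The Lagrange basis polynomial of $t_j$ is
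$$\frac1{m+1}\Big(1+2\sum_{n=1}^m\mathsf T_n(2t_j)\mathsf T_n(2t)\Big).$$
Let $\lambda_j$ be its coefficient of $t^q$. Since $|\mathsf T_n^{(q)}(0)|\le n^q$, we have $|\lambda_j|\le2(2m)^q$. Interpolation gives $\sum_j\lambda_jt_j^n=\mathbf 1\{n=q\}$ for $n\le m$.

Draw uniform signs $\sigma_1,\dots,\sigma_q$ and a uniform index $j$. Put $y=\sum_i\sigma_iv^i\in\operatorname{conv}\mathbb H$. Evaluate $f$ at $rX$, where $X\in\mathbb H$ has independent coordinates with mean $t_jy$. Multiply the reward by $(m+1)\lambda_j\sigma_1\cdots\sigma_q/q!$. The root mean square bound follows from $|f|\le B$.

By Lemma 2, the degrees above $m$ contribute at most $B2^{-m}\sum_j|\lambda_j|$ to the mean. The other degrees contribute
$$\frac1{q!}\,\mathbb E\big[\sigma_1\cdots\sigma_q\,G_q[y^q]\big]=G_q[v^1,\dots,v^q].\qquad∎$$

**Lemma 4 (Sketches).** *Let $S$ be a sketch of width $w\in[K,d]$. For a set $J$ of buckets, let $E_J$ mask the coordinates in those buckets. For any fixed matrix $Y$ with $d$ rows:*

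*(a) $\mathbb E\|S^\top Y\|_F^2=\|Y\|_F^2$.*

*(b) $\mathbb E\max_{|J|\le w/K}\|Y^\top E_J(SS^\top-I)E_JY\|_F\le3\|Y\|_F^2/\sqrt K$.*

*(c) $\mathbb E\max_{|J|\le w/K}\operatorname{tr}(I-E_J)\le2d/\sqrt K$.*

*(d) If $X'$ is obtained by composing one slot of a fixed tensor $X$ with $S$, then $\mathbb E\|X'\|_{\rm inj}^2\le\|X\|_{\rm inj}^2+3\|X\|_F^2/\sqrt K$.*

**Proof.** Part (a) follows from $\mathbb E SS^\top=I$.

For (b), let $Y_j$ be the rows of $Y$. For a bucket $c$, put $\Delta_c=\sum\sigma_j\sigma_{j'}Y_jY_{j'}^\top$, where the sum is over $j\ne j'$ in that bucket. The matrix in (b) is $\sum_{c\notin J}\Delta_c$, so its norm is at most
$$\Big\|\sum_c\Delta_c\Big\|_F+\Big(|J|\sum_c\|\Delta_c\|_F^2\Big)^{1/2}.$$
Products of distinct pairs of signs are orthogonal. Hence the $\Delta_c$ are uncorrelated, and $\mathbb E\|\Delta_c\|_F^2\le2\|Y\|_F^4/w^2$. The expected maximum is therefore at most $\sqrt2\,\|Y\|_F^2(w^{-1/2}+K^{-1/2})$.

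For (c), the bucket sizes $n_c$ satisfy $\mathbb E\sum_cn_c^2\le d+d^2/w\le2d^2/w$. Now apply Cauchy–Schwarz.

For (d), let $Y$ be the unfolding of $X$ along the slot. Then $\|X'\|_{\rm inj}^2=\sup_z|S^\top Yz|^2$, over unit product vectors $z$. Apply (b) with $J=\emptyset$. ∎

## B Regret Analysis for BSI

### B.1 Useful Lemmas and Definitions

Consider one call of Algorithm 1 made by BSI, and write $G=G_q$. By steps 1 and 2 of BSI, we have $L\le s\le p\Lambda$. Put $\bar S_l^i=E_l^iS_l^i$, and let $\Pi_l^i$ be the projection onto $\operatorname{span}\mathcal P_l^i$. Note that $\bar S_l^i$ is $E_{l-1}^iS_l^i$ with the columns of the trimmed buckets set to zero.

Let $Q$ project onto the left singular vectors of the unfolding of $G$ whose singular values exceed $\Lambda^{-3}$. Put $G^\circ=G[Q\,\cdot,\dots,Q\,\cdot]$. Since $\|G\|_F\le2B$, replacing one slot at a time gives
$$\operatorname{rank}Q\le4B^2\Lambda^6,\qquad\|G-G^\circ\|_{\rm inj}\le q\Lambda^{-3},\qquad\|G-G^\circ\|_F\le2B.\tag{2}$$

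**Lemma 5 (Good event).** *We have $\mathbb E\|\widehat W_l^i\|_F^2\le C$. With probability $1-O(1/\Lambda)$, the following hold for all levels and slots.*

1. *$\|\widehat W_l^i-W_l^i\|_F\le\zeta$.*
2. *The ellipsoids $Q\bar S_l^i\mathbb B$ and $QE_l^i\mathbb B$ are within Hausdorff distance $\zeta$.*
3. *$|(G-G^\circ)[z^1,\dots,z^q]|\le\zeta$ whenever $z^i\in\bar S_l^i\mathbb B$ and $z^j\in\bar S_{l-1}^j\mathbb B$ for $j\ne i$.*
4. *$|(I-E_L^i)y|\le1/\Lambda$ for all $y\in\mathcal C$.*

**Proof.** There are $O(\Lambda)$ pairs $(l,i)$, so it suffices to bound each failure probability by $O(\Lambda^{-2})$.

*Item 1.* A trimmed matrix has rows of norm at most $K/\sqrt{w_l}$, and Frobenius norm at most $K$. Hence, for $1\le l<L$, the set $\mathcal P_l^i$ has at most $K^2/\zeta^2\le K^3$ elements. Each has sup norm at most $K/(\zeta\sqrt{w_l})\le K^2/\sqrt{w_l}$. The bounds $K^3$ and $K^2/\sqrt{w_l}$ also hold for $l=0$.

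The probes at level $l$ can thus use $H^2=d\,(dK^4/w_{l-1})^{q-1}$ in Lemma 3. The recursion for $s_l$ gives $w_l/w_{l-1}^{q-1}\le2Kd^{1/s}$.

Given the past and the sketches, the noiseless parts of the probes are independent, and the noise parts are martingale differences. Using $|\xi|^2=w_l$ and summing over at most $K^{3(q-1)}$ columns,
$$\mathbb E\|\widehat W_l^i-W_l^i\|_F^2\le\Lambda^Cd^{q+1/s}\big(N^{-1}+e^{-\Lambda^2}\big)\le\Lambda^{-6}$$
for a large enough $C_0$. Markov's inequality gives item 1.

*Item 3 and the moment bound.* Each sketch is independent of everything generated before it, including the mask then in force. The subsequent trimming only zeroes some of its columns, which increases neither tensor norm.

We may therefore apply Lemma 4(a,d) successively, first to the slots $j\ne i$ and then to slot $i$. No application is needed when $S_l^i=I$. This gives $\mathbb E\|W_l^i\|_F^2\le4B^2$, and hence $\mathbb E\|\widehat W_l^i\|_F^2\le C$. By (2), it also bounds the expected square of the supremum in item 3 by $C\Lambda^{-6}$. Apply Markov's inequality again.

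*Items 2 and 4.* Except with probability $C/K$, we have $\|\widehat W_l^i\|_F^2\le K$, and then at most $w_l/K$ rows are trimmed. Apply Lemma 4(b) with $Y=E_{l-1}^iQ$, or with $Y=Q$ if $l=0$. By (2), except with probability $O(\Lambda^{-2})$,
$$\big\|Q\big(\bar S_l^i\bar S_l^{i\top}-E_l^i\big)Q\big\|\le\zeta^2.$$
The support functions of the two ellipsoids then differ by at most $\zeta$ on unit vectors. This is item 2. For $l=L$ the ellipsoids are equal.

By Lemma 4(c), except with probability $O(\Lambda^{-2})$, the mask $E_L^i$ removes at most $d/\Lambda^4$ coordinates. Since $h\le\Lambda/\sqrt d$, item 4 follows. ∎

The next lemma shows that the returned subspace determines $G_q$ on $\mathcal C$.

**Lemma 6 (Subspace recovery).** *Let $P_q$ be the projection onto $V_q$. With probability $1-o(1)$, all $y,y'\in\mathcal C$ satisfy*
$$\big|G[y^q]-G[y'^{\,q}]\big|\le C\,|P_q(y-y')|+o(1).$$

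**Proof.** Work on the event of Lemma 5. Define
$$e_l=\max_i\ \sup\Big\{G^\circ[z^1,\dots,z^q]:\ z^i\in\bar S_l^i(I-\Pi_l^i)\mathbb B,\ \ z^j\in E_l^j\mathbb B\text{ for }j\ne i\Big\}.$$
Then $e_0=0$, since $\Pi_0^i=I$.

Let $\rho_l$ be the largest singular value discarded at level $l$, over all slots. Thus $\rho_l\le\zeta$ for $l<L$, and $\rho_L\le\max_i\|\widehat W_L^i\|_F/\sqrt{\ln\Lambda}$. We claim that
$$e_l\le(q-1)e_{l-1}+\rho_l+C\zeta.\tag{3}$$

The form $G^\circ$ depends only on the $Q$-projections of its arguments. By item 2, all such projections below have norm at most $2$. Fix $z^i=\bar S_l^ig$ with $g\in(I-\Pi_l^i)\mathbb B$. For $j\ne i$, fix $z^j\in E_l^j\mathbb B\subset E_{l-1}^j\mathbb B$. We modify $G^\circ[z^1,\dots,z^q]$ in three steps.

- By item 2, replace each $z^j$, $j\ne i$, by $\bar S_{l-1}^jg^j$ for some $g^j\in\mathbb B$. The value changes by at most $C\zeta$.
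- Replace each $g^j$ by $\Pi_{l-1}^jg^j$, one at a time. Each difference is a value of $G^\circ$ whose $j$-th argument lies in $\bar S_{l-1}^j(I-\Pi_{l-1}^j)\mathbb B$. In every other slot $j'$, including $i$, the projected argument is within $\zeta$ of $QE_{l-1}^{j'}\mathbb B$, by item 2 and the nesting of the masks. So each of the $q-1$ differences is at most $e_{l-1}+C\zeta$.
- By item 3, replace $G^\circ$ by $G$. The value changes by at most $\zeta$.

The resulting value is $g^\top W'g'$. Here $W'$ is $W_l^i$ with the trimmed rows zeroed, and $g'\in\mathbb B$ is the coordinate vector of $\bigotimes_{j\ne i}\Pi_{l-1}^jg^j$. By item 1 and the choice of $\Pi_l^i$, this value is at most $\zeta+\rho_l$. This proves (3).

Iterating (3) gives $e_L\le Cs\zeta+\rho_L$. We have $s\zeta\le p/\Lambda$. By the moment bound of Lemma 5, $\rho_L=o(1)$ with probability $1-o(1)$. Hence $e_L=o(1)$ with probability $1-o(1)$.

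By symmetry of $G$, the difference $G[y^q]-G[y'^{\,q}]$ is a sum of $q$ terms $G[y-y',z^2,\dots,z^q]$ with $z^j\in\{y,y'\}$. By item 4 and (2), we may apply $E_L^j$ in each slot $j$ and replace $G$ by $G^\circ$, at cost $O(1/\Lambda)$.

Now $\bar S_L^1=E_L^1$ and $\Pi_L^1=P_q$. The component $(I-P_q)(y-y')$ therefore contributes at most $2e_L$ to each term. The component $P_q(y-y')$ contributes at most $2B|P_q(y-y')|$. ∎

### B.2 Proof of Theorem 1

**Number of evaluations.** A call of Algorithm 1 uses at most $LqK^{3(q-1)}N$ evaluations. For $q<p$ this is at most $\Lambda^Cd^{q+1}\le\Lambda^Cd^p$. For $q=p$ it is at most $\Lambda^Cd^{p+1/s_L(p)}$. If $p\ge2$ and $L$ was lowered, then $d^{1/s}\le e$, so this bound also holds for the original $L$.

There are at most $\Lambda$ radii, and $\dim V\le p\lceil\ln\Lambda\rceil$. A cubic grid as the net therefore gives $\exp(O((\ln\Lambda)^2))=d^{o(1)}$ candidates. The last batch has size $d^{1+o(1)}\le d^2$.

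**Choice of radius.** There is a point $x^\circ\in D$ within $2/\Lambda$ of $x^\star$ whose norm $r$ is one of the radii. On boundary domains, take $x^\circ=x^\star$. On solid domains, shrink $x^\star$, or take any point of norm $1/\Lambda$ if $|x^\star|<1/\Lambda$. Then
$$f(x^\star)-f(x^\circ)\le B\sqrt{2-2k(x^\star,x^\circ)}=o(1).$$

Put $y^\circ=x^\circ/r$. On the cube and hypercube, $y^\circ\in\mathcal C$. On the ball and sphere, the random rotation makes $y^\circ$ uniform on the sphere, so $y^\circ\in\mathcal C$ with probability at least $1-2de^{-\Lambda^2/2}$.

**A good point of $\mathcal C$.** Take the net point $c$ nearest to $Py^\circ$, and let $v$ be the point of least norm in $\mathcal C_c$. Then $y^\circ\in\mathcal C_c$ and $|P(y^\circ-v)|\le2/\Lambda$. By Lemmas 2 and 6, with probability $1-o(1)$,
$$\sum_{q\le p}\big|A_q[(y^\circ)^q]-A_q[v^q]\big|=o(1).$$

Since $\mathcal C_c$ is convex, the minimality of $v$ gives $\langle v,y^\circ\rangle\ge|v|^2$. Hence, for every $n\ge1$,
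$$\|(y^\circ)^{\otimes n}-v^{\otimes n}\|_F^2=1-2\langle v,y^\circ\rangle^n+|v|^{2n}\le1.$$
By (1), the degrees above $p$ contribute at most $\omega_p$ to $F(y^\circ)-F(v)$. Thus $F(y^\circ)-F(v)\le\omega_p+o(1)$.

**Rounding.** The unit vector $y$ in step 4 exists because $|v|\le1\le|X|$, and it belongs to $\mathcal C$. Replacing one slot at a time gives
$$|A_n[y^n]-A_n[v^n]|\le n\,\|A_n[X-v,\cdot,\dots,\cdot]\|_F.$$
The coordinates of $X-v$ are independent and centered, with variance at most $h^2$. So the right side has expectation at most $nh\|A_n\|_F$. Using this for $n\le\Lambda$, and (1) for $n>\Lambda$,
$$\mathbb E|F(y)-F(v)|\le B\Lambda h+2\omega_\Lambda=o(1).$$

**Selection.** By Chebyshev's inequality and a union bound, all averages in the last batch are within $d^{-1/4}$ of their means with probability $1-o(1)$. On that event, $f(\hat x)\ge F(y)-2d^{-1/4}$. The regret is at most $2B$ on the failure events. Combining the four estimates proves the regret bound.

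**Running time.** Apart from sampling and linear algebra, BSI solves $d^{o(1)}$ convex programs. For the value of $c$ used above, $\mathcal C_c$ contains the ball of radius $1/(4\Lambda\sqrt d)$ around $(1-\frac1{4\Lambda})y^\circ$. The ellipsoid method therefore finds, in polynomial time, a feasible point within $1/\Lambda$ of $v$. A net point for which no feasible point is found within that time can be skipped.

This accuracy suffices. On $\mathbb B$ we have $|F(y)-F(y')|\le\sum_n\|A_n\|_F\min\{2,n|y-y'|\}$, which is $o(1)$ by (1) when $|y-y'|\le1/\Lambda$. ∎

## C Analysis of the Lower Bound

### C.1 Useful Lemmas and Definitions

Write $\bar x=x/|x|$, with $\bar0=0$. We may assume $\omega_{p-1}>0$, since otherwise $\varepsilon<0$ and Theorem 2 is trivial.

**Lemma 7 (Hard functions).** *There are coefficients $c_q(x)\ge0$, depending only on $|x|$, such that*
$$f_u(x)=\sum_{q\ge p}c_q(x)\langle u,\bar x\rangle^q$$
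*satisfies $\|f_u\|_k\le B$ whenever $|u|\le1$. The sum $\sum_{q\ge p}c_q(x)$ is at most $B$, and it equals $\omega_{p-1}$ when $|x|=1$.*

**Proof.** Put $a=\sum_{q\ge p}a_q$. On boundary domains, pair the feature map $(\sqrt{a_q}\,x^{\otimes q})_q$ with the vector $(B\sqrt{a_q/a}\,u^{\otimes q})_{q\ge p}$, whose norm is at most $B$. This gives $c_q=Ba_q/\sqrt a$.

On solid domains, use the feature map $(\sqrt{\pi_q(Z|x|^2)}\,\bar x^{\otimes q})_q$, with inner products averaged over $Z$. Pair it with $(B\sqrt{\pi_q(Z)/a}\,u^{\otimes q})_{q\ge p}$. This gives
$$c_q(x)=Ba^{-1/2}\,\mathbb E\sqrt{\pi_q(Z)\,\pi_q(Z|x|^2)}.$$
The sum is at most $B$ by Cauchy–Schwarz, and equals $B\sqrt a$ when $|x|=1$. ∎

Fix $\beta\in(0,1)$. Let the variables $\sqrt d\,u_j$ be independent, with density proportional to $(1-t^2)^{\beta-1}$ on $[-1,1]$. Then $|u|\le1$. For Lipschitz $\psi$, integration by parts gives
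$$\mathbb E[u_j\psi(u)]=\mathbb E[\kappa_j\,\partial_j\psi(u)],\qquad\kappa_j=\frac{1-du_j^2}{2\beta d}\in[0,\kappa],\quad\kappa=\frac1{2\beta d}.\tag{4}$$
In particular, $\mathbb E[du_j^2]=1/(1+2\beta)$.

**Lemma 8 (Correlation bound).** *Let $Y_t=g_t(\langle u,z_t\rangle)+\epsilon_t$ for $t\le T$, with independent $\mathcal N(0,R^2)$ noise. Suppose that $z_t\in\mathbb B$ and the $\Gamma$-Lipschitz function $g_t$ are determined by $Y_1,\dots,Y_{t-1}$. Then, for every $z=z(Y)\in\mathbb B$ and every integer $m\ge1$,*
$$\|\langle u,z\rangle\|_{2m}\le\sqrt{2m}\,\big(\sqrt\kappa+\kappa\Gamma\sqrt T/R\big),$$
*where $\|\cdot\|_{2m}$ is the $L^{2m}$ norm.*

**Proof.** Let $\mathsf p_u$ be the density of $Y$ given $u$. Its score is
$$\Xi=\nabla_u\ln\mathsf p_u(Y)=R^{-2}\sum_t\epsilon_t\,g_t'(\langle u,z_t\rangle)\,z_t.$$
Given $u$, each increment is a standard Gaussian scalar times a predictable vector of norm at most $\Gamma/R$. Write the sum as a Brownian integral over $[0,T]$, and let $\varphi(t)$ be the $2m$-th moment of its norm at time $t$. Itô's formula gives $\varphi'\le m(2m-1)(\Gamma/R)^2\varphi^{1-1/m}$. Hence
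$$\|\Xi\|_{2m}\le\sqrt{2mT}\,\Gamma/R.$$

Put $X=\langle u,z\rangle$. For fixed $y$, apply (4) to $\psi(u)=z_j(y)\langle u,z(y)\rangle^{2m-1}\mathsf p_u(y)$. Sum over $j$ and integrate over $y$ to obtain
$$\mathbb EX^{2m}=(2m-1)\,\mathbb E\Big[X^{2m-2}\sum_j\kappa_jz_j^2\Big]+\mathbb E\Big[X^{2m-1}\sum_j\kappa_jz_j\Xi_j\Big].$$
Hölder's inequality gives $\|X\|_{2m}^2\le2m\kappa+\kappa\|X\|_{2m}\|\Xi\|_{2m}$. Therefore $\|X\|_{2m}\le\sqrt{2m\kappa}+\kappa\|\Xi\|_{2m}$. ∎

### C.2 Proof of Theorem 2

We bound the regret averaged over $u$, so we may assume that the algorithm is deterministic. We may also discard empty batches.

**The optimal value.** Let $\chi(t)=\sum_{q\ge p}c_qt^q$, with the coefficients taken at $|x|=1$. This function is continuous, increasing and convex on $[0,1]$, and $\chi(1)=\omega_{p-1}$.

The point $\operatorname{sign}(u)/\sqrt d$ lies in $D$. Its inner product with $u$ lies in $[0,1]$ and has mean at least $1/(1+2\beta)$. By Jensen's inequality,
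$$\mathbb E\max_Df_u\ge\chi\big(1/(1+2\beta)\big).$$
Fix $\beta$ and $\tau\in(0,\frac12]$ so small that $\chi(1/(1+2\beta))-B\tau>\varepsilon$.

**Thresholds.** Let $\Lambda_1=C_1\ln d$, where the constant $C_1$ is chosen below. Write $s_l=s_l(p)$ and put
$$\theta=\Big(\frac{\tau^2d}{2\Lambda_1}\Big)^{1/s_L},\qquad\tau_l^2=\frac{2\Lambda_1}{d}\,\theta^{s_l}.$$
For large $d$ we have $\theta\ge1$, so $\tau_0\le\dots\le\tau_L=\tau$. Also $\theta\ge d^{1/s_L}\tau^2/(2\Lambda_1)$. For small enough $c$, the hypothesis on $T$ therefore implies
$$T\le d^p\theta\,(2\Lambda_1)^{1-p}\qquad\text{and}\qquad T\le d^{p+1}.\tag{5}$$

**A clipped experiment.** In batch $l$, generate the rewards from the formula for $f_u$, but with $\langle u,\bar x\rangle$ clipped to $[-\tau_l,\tau_l]$. The mean reward is then a Lipschitz function of $\langle u,\bar x\rangle$. Since $\tau_l\le\frac12$, its Lipschitz constant is at most
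$$B\max_{q\ge p}q\,\tau_l^{q-1}=Bp\,\tau_l^{p-1}.$$

Fix $t$ and $l\ge1$. Let $z=\bar x_t$ if step $t$ belongs to batch $l$, and $z=0$ otherwise. Then $z$ is a function of the rewards of batches $0,\dots,l-1$. Pad these rewards to length $T$ with pure noise, and apply Lemma 8 with $\Gamma=Bp\,\tau_{l-1}^{p-1}$ and $m=\lceil(p+2)\ln d\rceil$. For a large enough $C_1=C_1(p,B,R,\beta)$,
$$e^2\|\langle u,z\rangle\|_{2m}^2\le\Lambda_1\Big(\frac1d+\frac{T\tau_{l-1}^{2(p-1)}}{d^2}\Big)\le\frac{\Lambda_1}{d}\big(1+\theta^{s_l}\big)\le\tau_l^2.$$
The middle step uses (5) and $s_l=1+(p-1)s_{l-1}$. For $l=0$, the same conclusion follows with $\Gamma=0$.

Markov's inequality gives $\mathbb P[|\langle u,z\rangle|>\tau_l]\le e^{-2m}$. There are at most $T^2$ pairs $(t,l)$. Hence, with probability at least $1-d^{-2}$, no clipping ever takes place.

**Conclusion.** Couple the clipped experiment and the true one through the same $u$ and the same noise. When no clipping takes place, the two runs coincide, and $f_u(x_t)\le B\tau$ for all $t$. In the true experiment we thus have
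$$\mathbb E\,r_T\ge\chi\big(1/(1+2\beta)\big)-B\tau-Bd^{-2}>\varepsilon$$
for large $d$. The same inequality then holds for some fixed $u$, and $\|f_u\|_k\le B$ by Lemma 7. ∎

## D Proofs of the Corollaries

**Proof of Corollary 1.** The first statement combines Theorems 1 and 2. For $p=1$, we have $s_L=1$ for all $L\ge1$. For $p\ge2$, the sequential complexity is $\widetilde\Theta(d^p)$. The factor $d^{1/s_L}$ is polylogarithmic exactly when $s_L=\Omega(\ln d/\ln\ln d)$. Now use $s_L(2)=L$, and $s_L(p)=((p-1)^L-1)/(p-2)$ for $p\ge3$. ∎

**Proof of Corollary 2.** For the lower bound, use $R_T/T\ge r_T$ and apply Theorem 2 with $L=T$. Take degree $1$ if $\alpha<2$, and degree $\lfloor\alpha\rfloor+1$ otherwise.

For the upper bound with $\alpha>2$, put $p=\lfloor\alpha\rfloor$ and fix $L$ with $p+1/s_L(p)<\alpha$. Run BSI$(p,L)$, playing arbitrary points for at most $M$ steps after each batch while its rewards arrive. This takes $o(T)$ steps in total. Then play $\hat x$ until the end. Theorem 1 gives $\mathbb ER_T/T\le\omega_p+o(1)$.

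For $\alpha<2$, run steps 3 and 4 of BSI with $V=\{0\}$, after the random rotation where it applies. This gives one candidate per radius. The argument of Appendix B.2, with $p=0$, shows that the best candidate has expected regret at most $\omega_0+o(1)$. Evaluate each candidate $\lceil\sqrt T\rceil$ times, wait for the rewards, and play the empirical best until the end. The selection takes $o(T)$ steps and, by Chebyshev's inequality, loses $o(1)$ in expectation. ∎
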